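# Coreset for rational functions via interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\epsilon$-coreset for rational function fitting is a summary of a time-series of length $n$ that preserves, up to a factor of $1\pm\epsilon$, its sum of distances to every rational function of degree $k$. The paper *Coreset for rational functions* constructs one of size $n^{o(1)}/\epsilon^2$ in $n^{1+o(1)}$ time, for constant $k$. We give a short, elementary proof of that theorem for all values of its parameters. For failure probability $\delta$, our construction takes $O(k^3n\log(1/\delta)+n\log n)$ time and stores $O(k^3\log^3(n)\log(1/\delta)/\epsilon^2)$ words. The main observation is that a rational interpolant through $2k$ noisy points does not amplify the noise on at least one of the $2k+1$ intervals that these points cut out of the line.

## 1 Background

The generating function of a linear recurrence is rational. This led the paper *Coreset for rational functions*, cited below as [CRF], to study the fitting of rational functions to a signal under the sum of absolute errors.

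### 1.1 Coresets

A rational function can place a pole at any point that a sample omits, so a small weighted subset of the signal cannot preserve this loss. The coreset of [CRF] therefore has two parts. The first is a *bicriteria approximation*: a piecewise rational function with few pieces, whose loss is not much larger than that of the best single rational function. The second is a weighted sample that corrects for the difference between this function and the signal. The difficulty is in computing the first part quickly.

### 1.2 Related work

**The earlier proof.** The only earlier proof that we know is the one in [CRF]. It builds an exact solver from polynomial programming and an enumeration of sign sequences. To run the solver on small inputs, it constructs restricted coresets for functions whose denominators vary slowly, and searches exhaustively for the blocks where that restriction fails. The results are combined in a merge-reduce tree of height about $\log\log n$. Its sampling steps rely on VC-dimension bounds and the sensitivity framework.

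**Peeling and sampling.** Repeatedly removing a well-fitted fraction of the input is a standard route to a bicriteria approximation; see Feldman & Langberg (2011). It is applied to segmentation of signals by Feldman et al. (2012), Rosman et al. (2014) and Jubran et al. (2021), and the outer loop of our Algorithm 3 follows those works. Our Algorithm 2, which pairs each sampled point with its negatively weighted projection, is essentially Algorithm 2 of [CRF]. That estimator goes back to Feldman et al. (2010) and Feldman & Langberg (2011). We analyze it by a union bound over combinatorial types, another standard device, used for $L_1$-fitting by Har-Peled (2006).

**Rational interpolation.** Interpolating by clearing the denominator and solving a linear system is the classical Cauchy–Jacobi method. Counting sign alternations is the classical technique of Chebyshev and de la Vallée Poussin. See Trefethen (2019) for both.

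### 1.3 Novelty

The new ingredient is Lemma 2, together with its use inside the peeling loop. We have not found this lemma in the literature. It shows that a single linear system, at randomly shifted nodes, gives a good fit to a *consecutive* $\Omega(1/k)$ fraction of the remaining points. The spacing of the points plays no role, so the holes left by earlier iterations are harmless.

As a result we need no optimization solver, restricted coreset, exhaustive search, tree, sensitivity bound or VC theory. Beyond elementary algebra and probability, the only result that we quote is Hoeffding's inequality.

## 2 Coreset for rational function fitting

### 2.1 Definitions

Let $k\ge1$ and $n\ge2$ be integers, and let $[n]=\{1,\dots,n\}$. An *$n$-signal* is a set $P=\{(x,y_x)\mid x\in[n]\}\subset\mathbb R^2$. A memory word holds one real number. Arithmetic operations, comparisons and uniform random draws take unit time.

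**Definition 1 (queries and loss).** A *fraction* $f=R/Q$ is a pair of real polynomials with $\deg R\le k-1$, $\deg Q\le k$ and $Q\not\equiv0$. We put $f(x)=\infty$ when $Q(x)=0$. A *query* is a fraction with $Q(0)=1$. It is *feasible* if $Q$ has no zero in $[n]$. For a finite set $C\subset\mathbb R^2$ with weights $w:C\to\mathbb R$, let
$$\ell((C,w),f)=\sum_{(x,y)\in C}w(x,y)\,|y-f(x)|.$$
We write $\ell(C,f)$ when all weights are $1$. The minimum of $\ell(P,q)$ over all queries $q$ is denoted by $\mathrm{opt}$.

**Definition 2 ($(\alpha,\beta)$-approximation).** A *piecewise fit* of $P$ is a set $B=\{(P_i,f_i)\}_i$, where the *pieces* $P_i$ partition $P$ into runs of consecutive points, and each $f_i$ is a fraction that is finite on $P_i$. Put $b_x=f_i(x)$ for $(x,y_x)\in P_i$, and
$$\mathrm{cost}(B)=\sum_{x\in[n]}|y_x-b_x|,\qquad P'=\{(x,b_x)\mid x\in[n]\}.$$
The fit is an *$(\alpha,\beta)$-approximation* if it has at most $\beta$ pieces, every $f_i$ is a query, and $\mathrm{cost}(B)\le\alpha\cdot\mathrm{opt}$.

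**Definition 3 ($\epsilon$-coreset).** A triple $(B,C,w)$, where $B$ is an $(\alpha,\beta)$-approximation of $P$, is an *$\epsilon$-coreset* of $P$ if every feasible query $q$ satisfies
$$\big|\ell(P,q)-\ell(P',q)-\ell((C,w),q)\big|\le\epsilon\cdot\ell(P,q).$$
It occupies $O(|C|+\beta k)$ words, since a piece is stored as two endpoints and $O(k)$ coefficients.

These are Definitions 2–4 of [CRF], with three of its conventions made explicit.

- Weights may be negative, as in Line 11 of its Algorithm 2.
- The inequality concerns feasible queries, as in the proof of its Lemma 6. Every other query has $\ell(P,q)=\ell(P',q)=\infty$.
- The minimum $\mathrm{opt}$ is attained, as its Definition 3 presupposes. We need this only in Appendix D.

### 2.2 Algorithms overview

**Algorithm 2: sampling.** Given a piecewise fit $B$, we sample points in proportion to their distance from it. The sample estimates $\ell(P,q)-\ell(P',q)$ for all feasible $q$ simultaneously, up to a small multiple of $\mathrm{cost}(B)$.

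**Algorithm 3: peeling.** We interpolate through $2k$ of the remaining points, equally spaced in rank. They define $2k+1$ windows, and we remove the window that the interpolant fits best. Its expected loss is at most $2\,\mathrm{opt}$. After $O(k\log n)$ iterations no point is left.

### 2.3 Algorithms

---

**Algorithm 1:** CORESET$(P,k,\epsilon,\delta)$; see Theorem 1.

1. Set $T:=\lceil(4k+4)\ln n\rceil$ and $\alpha:=4T+1$.
2. Run PEEL$(P,k)$ independently $\lceil\log_2(2/\delta)\rceil$ times, and let $B$ be an output of smallest cost; see Algorithm 3.
3. Replace the fractions of $B$ by queries; see Lemma 4.
4. Set $(C,w):=$ SAMPLE$(P,B,\epsilon/\alpha,\delta)$; see Algorithm 2.
5. **Return** $(B,C,w)$.

---

**Theorem 1.** *Let $P$ be an $n$-signal and $\epsilon,\delta\in(0,1/10]$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-coreset of $P$. Its running time is*
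$$O\big(k^3n\log(1/\delta)+n\log n\big),$$
*and the number of words in its output is*
$$O\Big(\frac{k^2\log^2n}{\epsilon^2}\big(k\log n+\log(1/\delta)\big)\Big).$$

The proof is in Appendix E. Theorem 1 of [CRF] gives the same guarantee for its own construction, when $n$ is a power of $2$, with time and space
$$2^{O(k^2)}\,n^{1+O(k)/\log\log n}\log(n)^{O(k\log k)}\log(1/\delta)^{O(k)}
\quad\text{and}\quad
(2k)^{O(1)}\log(n)^{O(1)+\log k}\log(1/\delta)/\epsilon^2 .$$
Our bounds imply both of these for every $k$, since $\log n=O(n^{1/\log\log n})$.

## 3 Future work and conclusion

Interpolation is enough to extend the usual peeling construction from segments to rational functions, with time and space polynomial in $k$. We have not tried to minimize the power of $\log n$ in the size. Like the theorem of [CRF], Theorem 1 bounds construction time and storage. Evaluating $\ell(P',q)$ in sublinear time is a separate question.

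# Appendix

## A Coreset from a piecewise fit; analysis of Algorithm 2

---

**Algorithm 2:** SAMPLE$(P,B,\rho,\delta)$; see Lemma 1.

1. Set $d_x:=|y_x-b_x|$ for every $x\in[n]$, $L:=\mathrm{cost}(B)$, and $\lambda:=\lceil 8\rho^{-2}(10k\ln n+\ln(4/\delta))\rceil$.
2. **If** $L=0$ or $\lambda\ge n$: for every $x$ with $d_x>0$, give weight $1$ to $(x,y_x)$ and weight $-1$ to $(x,b_x)$.
3. **Otherwise:** draw $\lambda$ independent indices, each equal to $x$ with probability $d_x/L$. For every draw $x$, add $L/(\lambda d_x)$ to the weight of $(x,y_x)$ and subtract it from the weight of $(x,b_x)$. All weights start at $0$.
4. **Return** the set $C$ of points of nonzero weight, and their weights $w$.

---

We use two standard facts.

**Hoeffding's inequality** (Hoeffding, 1963). The average of $\lambda$ independent random variables with values in $[-1,1]$ differs from its expectation by more than $t>0$ with probability at most $2e^{-\lambda t^2/2}$.

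**Counting signs.** Any $N$ affine functions on $\mathbb R^d$ realize at most $(2N+1)^d$ sign vectors in $\{-,0,+\}^N$. This is clear if $N=0$ or $d=0$. Otherwise, each sign vector of the first $N-1$ functions occupies a convex set. The last function splits such a set into at most three parts, and splits it only if the function is nonconstant and its zero hyperplane meets the set. By induction, the count is at most $(2N-1)^d+2(2N-1)^{d-1}\le(2N+1)^d$.

**Lemma 1.** *Let $B$ be a piecewise fit of $P$, and let $\rho,\delta\in(0,1)$. Algorithm 2 takes $O(kn+n\log n)$ time and returns at most $2\lambda$ points. With probability at least $1-\delta/2$, every feasible query $q$ satisfies*
$$\big|\ell(P,q)-\ell(P',q)-\ell((C,w),q)\big|\le\rho\cdot\mathrm{cost}(B).$$

*Proof.* The size bound is immediate. The time bound follows by making each draw with a binary search in the prefix sums of the $d_x$. In Line 2 the error is zero, so assume that $L>0$ and $\lambda<n$. Consider only indices $x$ with $d_x>0$, and put
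$$g_q(x)=\frac{|y_x-q(x)|-|b_x-q(x)|}{d_x}\in[-1,1].$$
For a single draw, the expectation of $g_q$ is $(\ell(P,q)-\ell(P',q))/L$. Its average over the sample is $\ell((C,w),q)/L$. We must show that these two numbers differ by at most $\rho$.

Place $n+1$ equally spaced *marks* on the segment from $b_x$ to $y_x$, including its endpoints. As a function of the value $q(x)$, the number $g_q(x)$ is constant on either side of this segment and changes linearly by $2$ along it. Call two feasible queries *equivalent* if they give the same sign to $q(x)-z$, for every $x$ and every mark $z$ at $x$. Equivalent queries $q,q'$ then satisfy $|g_q(x)-g_{q'}(x)|\le2/n$ for all $x$.

The class of $q=U/V$ is determined by the signs of the numbers $V(x)$ and $U(x)-zV(x)$. These are at most $n(n+2)$ affine functions of the $2k$ free coefficients of $q$. So there are at most $(2n(n+2)+1)^{2k}\le n^{10k}$ classes.

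Fix one representative of each class. By Hoeffding's inequality and a union bound, the average and the expectation differ by at most $\rho/2$ for all representatives, except with probability at most $2n^{10k}e^{-\lambda\rho^2/8}\le\delta/2$. For an arbitrary feasible query they then differ by at most $\rho/2+4/n$. This is at most $\rho$, because $n>\lambda\ge8/\rho$. $\square$

## B Interpolation is stable on some gap

Let $(x_1,v_1),\dots,(x_{2k},v_{2k})$ be points with $x_1<\dots<x_{2k}$. The conditions
$$R(x_i)=v_i\,Q(x_i)\quad(i\in[2k]),\qquad \deg R\le k-1,\quad\deg Q\le k,\tag{1}$$
are $2k$ homogeneous linear equations in $2k+1$ coefficients, so they have a nonzero solution. In such a solution $Q\not\equiv0$, since otherwise $R$ would have $2k$ roots and vanish as well.

We call $R/Q$, reduced to lowest terms, the *interpolant* of the points. Gaussian elimination and Euclid's algorithm compute it in $O(k^3)$ time. In degenerate cases the reduced fraction misses some of the points, and the following lemma covers these cases too.

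**Lemma 2.** *Let $f$ be the interpolant, let $q$ be a query that is finite at $x_1,\dots,x_{2k}$, and let $\tau=\max_i|v_i-q(x_i)|$. Put $x_0=-\infty$ and $x_{2k+1}=\infty$. Then there is $j\in\{0,\dots,2k\}$ such that*
$$|f(x)-q(x)|\le\tau$$
*for every real $x$ with $x_j\le x\le x_{j+1}$ at which $q$ is finite.*

*Proof.* Write $q=U/V$, let $(R,Q)$ be the solution of (1) before reduction, and put
$$F=\tau^2(QV)^2-(RV-UQ)^2 .$$
We have $\deg(QV)\le2k$ and $\deg(RV-UQ)\le2k-1$. Hence $\deg F\le4k$, and the coefficient $a$ of $x^{4k}$ in $F$ is nonnegative. At the point $x_i$, Equation (1) gives $RV-UQ=QV\cdot(v_i-q(x_i))$, so $F(x_i)\ge0$ for every $i\in[2k]$.

Suppose that each of the $2k+1$ gaps $(x_j,x_{j+1})$ contains a point $u_j$ with $F(u_j)<0$. Rename
$$u_0<x_1<u_1<\dots<x_{2k}<u_{2k}$$
as $z_0<\dots<z_{4k}$. By Lagrange's interpolation formula,
$$a=\sum_{i=0}^{4k}\frac{F(z_i)}{\prod_{t\ne i}(z_i-z_t)}.$$
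The $i$th denominator has sign $(-1)^i$. So the terms with even $i$ are negative and those with odd $i$ are nonpositive, which contradicts $a\ge0$.

Therefore $F\ge0$ throughout some gap. Dividing by $(QV)^2$ gives $|f-q|\le\tau$ at all but finitely many points of that gap. Now let $x$ be a real point of its closure at which $q$ is finite. Then $f$ stays bounded as we approach $x$ from within the gap. Since $f$ is in lowest terms, it is finite at $x$, and the inequality holds at $x$ by continuity. $\square$

## C Computing a piecewise fit; analysis of Algorithm 3

---

**Algorithm 3:** PEEL$(P,k)$; see Lemma 3.

1. Set $S:=P$. While $S\neq\emptyset$, repeat Lines 2–5.
2. Let $p_1,\dots,p_m$ be the points of $S$ from left to right, and set $h:=\lfloor m/(2k+2)\rfloor$.
3. **If** $h=0$: set $W:=\{p_1\}$, and let $f$ be the constant function through $p_1$.
4. **Otherwise:** draw $r\in[h]$ uniformly, and let $f$ be the interpolant of the *nodes* $p_{r+h},p_{r+2h},\dots,p_{r+2kh}$. Among the windows
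$$W_j:=\{p_{r+jh+1},\dots,p_{r+(j+1)h}\},\qquad j=0,\dots,2k,$$
let $W$ be one that minimizes $\ell(W_j,f)$.
5. Assign $f$ to the points of $W$, and set $S:=S\setminus W$.
6. **Return** $B$, whose pieces are the maximal runs of consecutive points of $P$ that were removed in the same iteration, each with its assigned fraction.

---

The windows are well defined, since $r+(2k+1)h\le(2k+2)h\le m$.

**Lemma 3.** *Let $T=\lceil(4k+4)\ln n\rceil$. Algorithm 3 takes $O(k^3n)$ time and returns a piecewise fit $B$ with at most $2T+1$ pieces. Moreover, $\mathbb E[\mathrm{cost}(B)]\le2T\cdot\mathrm{opt}$.*

*Proof.* **Iterations and running time.** Every iteration removes at least $m/(4k+4)$ points. After $t\ge1$ iterations, fewer than $ne^{-t/(4k+4)}$ points remain, so there are at most $T$ iterations. The values of $m$ sum to at most $(4k+4)n$. Line 4 runs only when $m>k$, and takes $O(k^3+km)=O(k^2m)$ time. The total is $O(k^3n)$.

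**Number of pieces.** Consider two neighboring points of $P$ that were removed in different iterations. In the earlier of these iterations they were neighbors in $S$, and exactly one of them was in $W$. Since $W$ is consecutive in $S$, each iteration accounts for at most two such pairs. Hence there are at most $2T+1$ pieces.

**Cost.** Fix a feasible query $q$, and condition on the set $S$ at the start of an iteration. If $h=0$ then $\ell(W,f)=0$. Otherwise, let $\tau_r$ be the largest error $|y_x-q(x)|$ among the nodes of shift $r$. The $h$ shifts have pairwise disjoint sets of nodes, so
$$\mathbb E[h\tau_r]=\tau_1+\dots+\tau_h\le\ell(P,q).$$
The window $W_j$ has $h$ points, all in the $j$th closed gap defined by the nodes. For the index $j$ given by Lemma 2, the triangle inequality yields
$$\ell(W,f)\le\ell(W_j,f)\le\ell(W_j,q)+h\tau_r\le\ell(P,q)+h\tau_r .$$
Thus $f$ is always finite on $W$, and $\mathbb E[\ell(W,f)]\le2\ell(P,q)$. Summing over at most $T$ iterations and taking the infimum over $q$ proves the lemma. $\square$

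## D Normalizing the denominators

Definition 2 asks for denominators with constant term $1$. A fraction with $Q(0)\ne0$ only has to be rescaled. This section handles the degenerate case $Q(0)=0$ by a small perturbation.

**Lemma 4.** *Given an output $B$ of Algorithm 3, we can replace its fractions by queries in $O(k^2n)$ time, while increasing $\mathrm{cost}(B)$ by at most $\mathrm{opt}$.*

*Proof.* We may assume that the denominator of some interpolant in $B$ vanishes at $0$. In particular $n\ge2k+2$. Also $\mathrm{opt}>0$. Otherwise some query $q$ fits $P$ exactly, and Lemma 2 with $\tau=0$ shows that every interpolant is $q$ in lowest terms, whose denominator is nonzero at $0$.

**A lower bound on $\mathrm{opt}$.** Consider the linear map $A(U,V)=(y_xV(x)-U(x))_{x\in[n]}$ on pairs with $\deg U\le k-1$ and $\deg V\le k$. We claim that it is injective. A nonzero pair in its kernel has $V\not\equiv0$, since $n\ge k$. Choose $U_1$ of degree at most $k-1$ with $U_1(x)=y_x$ at the at most $k$ zeros of $V$ in $[n]$. For small $\eta>0$, the fraction $(U+\eta U_1)/(V+\eta)$ rescales to a query, and its loss tends to $0$ with $\eta$. This contradicts $\mathrm{opt}>0$.

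Gaussian elimination therefore finds a left inverse of $A$ in $O(k^2n)$ time. Let $\mu$ be the sum of the absolute values of its entries. For a feasible query $q=U/V$, with coefficient vector $z\in\mathbb R^{2k+1}$ and $M=\max_{x\in[n]}|V(x)|>0$, we have
$$M\le n^k\|z\|_1\le n^k\mu\,\|Az\|_1\le n^k\mu\,M\,\ell(P,q).$$
Hence $\mathrm{opt}\ge\gamma:=1/(n^k\mu)$.

**Perturbation.** On each piece whose fraction $R/Q$ has $Q(0)=0$, choose $\eta>0$ such that $2\eta\le|Q(x)|$ and $2\eta|R(x)|\le\gamma\,Q(x)^2/n$ at all points of the piece. One pass finds such an $\eta$, because $Q$ has no zero on the piece. The fraction $R/(Q+\eta)$ rescales to a query, and on the piece it differs from $R/Q$ by at most $2\eta|R(x)|/Q(x)^2\le\gamma/n$. The total cost grows by at most $\gamma\le\mathrm{opt}$. $\square$

**Remark.** The convention that $\mathrm{opt}$ is attained is needed for this format of $B$, both here and in [CRF]. For $k=1$ and $y_x=1/x$, the queries $t/(1+tx)$ have loss tending to $0$ as $t\to\infty$. No query passes through two points of this signal, so a fit of cost $0$ by queries needs $n$ pieces. If $B$ may contain arbitrary fractions, then this section can be skipped, and Theorem 1 holds for every signal with $\mathrm{opt}$ defined as an infimum.

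## E Proof of Theorem 1; analysis of Algorithm 1

By Lemma 3 and Markov's inequality, one run of PEEL has cost at most $4T\cdot\mathrm{opt}$ with probability at least $1/2$. (If $\mathrm{opt}=0$, its cost is always $0$.) So the fit selected in Line 2 satisfies this bound with probability at least $1-\delta/2$. In that case, Lemma 4 shows that after Line 3 it is an $(\alpha,2T+1)$-approximation, where $\alpha=4T+1$.

Condition on such a $B$, and apply Lemma 1 with $\rho=\epsilon/\alpha$. With probability at least $1-\delta/2$, every feasible query $q$ satisfies
$$\big|\ell(P,q)-\ell(P',q)-\ell((C,w),q)\big|\le\frac{\epsilon}{\alpha}\,\mathrm{cost}(B)\le\epsilon\cdot\mathrm{opt}\le\epsilon\cdot\ell(P,q).$$
Hence $(B,C,w)$ is an $\epsilon$-coreset with probability at least $1-\delta$.

**Space complexity.** The fit $B$ takes $O(kT)=O(k^2\log n)$ words. The weighted set takes $O(\lambda)=O(\alpha^2\epsilon^{-2}(k\log n+\log(1/\delta)))$ words, where $\alpha=O(k\log n)$.

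**Running time.** Lines 2, 3 and 4 take $O(k^3n\log(1/\delta))$, $O(k^2n)$ and $O(kn+n\log n)$ time, respectively. $\square$
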